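\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sP}{\#\mathrm{P}}

\title{Cooperative Games Defined by Directed Networks and Piecewise Analytic Convex Losses: A Dichotomy for the Shapley and Banzhaf Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trust games on weighted directed graphs. A coalition earns its internal edge weights and, for each member, an aggregate of the weights entering that member from outside. Ryz\'ak and Kroupa gave polynomial-time formulas for the Shapley and Banzhaf values when the aggregate is the minimum, and asked which other aggregates preserve tractability and stability. We answer this for aggregates that minimize a piecewise analytic convex loss, under regularity and computability assumptions met by every convex loss that is semialgebraic over $\mathbb Q$. Suppose that, on an explicit interval, the loss is piecewise linear, or is analytic with no ``resonance'' among the zeros of its second derivative. Then both values can be computed to $L$ bits in time polynomial in $L$ and the input size. For every other loss in the class this task is $\sP$-hard, even on stars. Hardness occurs even for a strictly convex polynomial loss. For every convex loss, the game is totally balanced and its core is a single point.
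\end{abstract}

\section{Introduction}

We consider cooperative games in which the weighted edges of a directed graph record how agents evaluate one another. In the trust game of Bandhana, Kroupa and Garc\'ia~\cite{BKG}, a coalition receives all evaluations among its members, and each member adds the lowest evaluation given to it by an outsider. Ryz\'ak and Kroupa~\cite{RK} decomposed this game into chains of unanimity games and derived polynomial-time formulas for its Shapley and Banzhaf values. They left open which operators can replace the minimum without a loss of tractability or stability.

The minimum, the median, the quantiles and the average all select a number that minimizes a convex loss summed over the evaluations. So do Huber's robust mean~\cite{Huber}, the expectiles and the $\ell_p$ centers. We classify the operators of this form whose loss is \emph{admissible}, that is, piecewise analytic with power-type singularities and effectively given (Definition~\ref{def:adm}). Since the values need not be rational, the task is to compute $L$ bits of them in time polynomial in $L$ and the input size.

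We make three contributions. First, we prove that for each admissible loss this task is either solvable in polynomial time or $\sP$-hard, and we give an explicit criterion (Theorem~\ref{thm:main}). The minimum is one of the tractable cases. Second, we show that smoothness does not decide the matter. Zeros of different multiplicities of the second derivative can make even a polynomial loss hard. Finally, we extend the stability results of~\cite{RK} to all convex losses.

\paragraph{Related work}
The complexity of graph-induced games was studied by Deng and Papadimitriou~\cite{DP}. Beyond~\cite{RK}, the closest results concern Shapley values of aggregates of data. Livshits et al.~\cite{LBKS} handle the minimum and maximum. Standke and Kimelfeld~\cite{SK} handle the average and the quantiles, and Khani and Assent~\cite{KA} handle polynomials in power sums. Our piecewise linear case is a routine extension of the counting in~\cite{SK}, and we use the same reduction to sums over subsets of fixed size. Lyu and Peng~\cite{LP} compute Shapley values for the squared error of a weighted average to exponential precision, through an integral whose integrand factors over the players. They also prove $\sP$-hardness for the absolute error of an average. These works treat explicit formulas. We know of no earlier classification for operators defined implicitly by a loss. Our algorithm uses two classical tools, contour integrals for zeros~\cite{DL} and generating functions for power indices~\cite{MS}.

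Section~\ref{sec:model} defines the game and states the dichotomy. Sections~\ref{sec:easy} and~\ref{sec:hard} prove its two halves. Section~\ref{sec:core} treats the core, and Section~\ref{sec:end} lists open questions.

\section{Trust Game}\label{sec:model}

We begin with the operator that replaces the minimum.

\begin{definition}[External operator]
A \emph{loss} is a convex function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$. For a nonempty list $x$ of reals, $M(x)$ is the midpoint of the set of minimizers of $\theta\mapsto\sum_j\rho(\theta-x_j)$ on $[\min x,\max x]$. For the empty list, $M=0$.
\end{definition}

These minimizers are also global minimizers. The losses $\max(u,0)$, $|u|$ and $u^2$ give the minimum, the median and the average.

\begin{definition}[Trust game]
Let $(N,E)$ be a directed graph without loops, with weights $a_{ji}\in[0,1]$. The \emph{external game} of player $i$ is $w_i(S)=M(a_{ji}:(j,i)\in E,\ j\notin S)$ if $i\in S$, and $w_i(S)=0$ otherwise. The \emph{trust game} is
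\[
v(S)=\sum_{(j,i)\in E,\ i,j\in S}a_{ji}+\sum_{i\in N}w_i(S).
\]
\end{definition}

Let $\psi$ be the right derivative of $\rho$, called the \emph{score}, and let $D=[d_-,d_+]$ be the zero set of $\rho$. Its ends may be infinite. Put $F_x(\theta)=\sum_j\psi(\theta-x_j)$ and $H(y)=(1-\operatorname{sgn}y)/2$. Define $H_x(\theta)$ to be $1$ for $\theta<\min x$, $0$ for $\theta>\max x$, and $H(F_x(\theta))$ otherwise. As $F_x$ is the nondecreasing right derivative of the objective, every nonempty list in $[0,1]$ satisfies
\begin{equation}\label{eq:int}
M(x)=\int_0^1H_x(\theta)\,d\theta .
\end{equation}
We use three elementary facts.
\begin{itemize}
\item If $\max x-\min x>d_+-d_-$, then $F_x<0$ below $\min x$ and $F_x>0$ above $\max x$, so $H_x=H(F_x)$ everywhere.
\item Raising an entry cannot lower $H_x$. Thus $M$ is monotone. It commutes with translations, so it is $1$-Lipschitz in the maximum norm.
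\item \emph{Reflection}, which replaces $\rho(u)$ by $\rho(-u)$ and $x_j$ by $1-x_j$, replaces $M$ by $1-M$ on nonempty lists.
\end{itemize}

We treat both values at once. For a probability measure $\xi$ on $[0,1]$, let $\pi(r,s)=\int p^r(1-p)^s\,d\xi(p)$. The associated \emph{semivalue}~\cite{DNW} is
\[
\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\pi(|S|,|N|-1-|S|)\,\bigl(v(S\cup\{i\})-v(S)\bigr).
\]
We call it \emph{regular} if $\xi((0,1))>0$ and the $\pi(r,s)$ are rationals computable in time $\poly(r+s)$. Then $\pi(r,s)\ge2^{-O(r+s)}$. Lebesgue measure gives the Shapley value, and the point mass at $1/2$ gives the Banzhaf value. Both are regular.

A \emph{breakpoint} is a point at which $\rho$ is not real analytic. The open intervals between breakpoints are the \emph{pieces}. A piece is \emph{curved} if $\rho$ is not affine on it. A \emph{flat point} is a zero $z$ of $\psi'$ in a curved piece. Near it,
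\[
\psi(z+t)-\psi(z)=a_zt^{\nu_z}(1+O(t)),\qquad a_z>0,
\]
with an odd integer $\nu_z\ge3$, the \emph{order} of $z$.

\begin{definition}[Admissible loss]\label{def:adm}
A loss is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] There are finitely many breakpoints. On each side of a breakpoint $c$, the function $\psi(c\pm t)$ is, for small $t>0$, a finite sum of terms $t^\alpha g(t)$ with $\alpha\ge0$ and $g$ analytic at $0$.
\item[(A2)] The breakpoints, the flat points, and the values of $\psi$ at flat points and on affine pieces are algebraic. On every bounded part of a piece, $\psi$ can be evaluated at rational points to $L$ bits in polynomial time.
\end{itemize}
\end{definition}

By Puiseux's theorem, every loss that is semialgebraic over $\mathbb Q$ is admissible. So are $\log\cosh u$ and $e^u-u-1$.

\begin{definition}[Resonance]
A nonempty finite set $Y$ of flat points is \emph{balanced} if $\diam Y\le1$ and $\sum_{z\in Y}k_z\psi(z)=0$ for some positive integers $k_z$. A point of $Y$ is \emph{low} if its order is the least in $Y$, and \emph{high} otherwise. A balanced set with a high point is \emph{resonant}, unless $\diam Y=1$ and its only high point is $\min Y$ or $\max Y$.
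\end{definition}

Let $J=(d_+-1,\,d_-+1)$, an open interval that may be empty. If $d_+-d_-\ge1$, then $J\subseteq D$. Otherwise $D\subset J$. In particular, if $\rho$ is analytic and not affine on $J$, then $D=\{0\}$ and $J=(-1,1)$.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix an admissible loss $\rho$ and a regular semivalue $\phi$. Consider the problem of computing $\phi_i(v)$ within $2^{-L}$, given a graph with rational weights in binary, a player $i$, and $L$ in unary.
\begin{enumerate}
\item If $\rho$ is piecewise linear on $J$, the problem is solvable in polynomial time, even exactly.
\item If $\rho$ is analytic on $J$ and $J$ contains no resonant set, it is solvable in polynomial time.
\item In every other case it is $\sP$-hard under polynomial-time Turing reductions, even when all edges enter one vertex.
\end{enumerate}
\end{theorem}

\begin{corollary}[Examples]
The following hold for the Shapley and Banzhaf values in the sense of Theorem~\ref{thm:main}, with rational parameters.
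\begin{enumerate}
\item The loss $|u|^p$, $p\ge1$, is tractable if $p$ is $1$ or an even integer, and hard otherwise.
\item Huber's loss, with $\psi(u)=\max(-b,\min(u,b))$, is hard for $0<b<1$. Its smooth substitutes $\log\cosh(u/b)$ and $\sqrt{b^2+u^2}-b$ are tractable.
\item The expectile loss $b\max(u,0)^2+(1-b)\min(u,0)^2$ is hard for $b\in(0,1)\setminus\{1/2\}$.
\item The polynomial loss with $\rho''=u^2(16u^2-1)^2$ is tractable. The one with $\rho''=u^4(16u^2-1)^2$ is hard.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three items are immediate. In the last, $\psi$ is odd, so the flat points $-\frac14,0,\frac14$ form a balanced set. Their orders are $3,3,3$ for the first loss and $3,5,3$ for the second.
\end{proof}

For a list $x$ of length $m$, let $x_A$ be its sublist indexed by $A\subseteq[m]$, let $x_{-j}$ omit entry $j$, and put $\Sigma_k(x)=\sum_{|A|=k}M(x_A)$.

\begin{lemma}[Decomposition of the value]\label{lem:dec}
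Each edge $(j,i)$ contributes $\pi(1,0)a_{ji}$ to both of its ends through the internal term. If $x$ lists the $m$ weights entering $i$, and $j$ is an in-neighbor of $i$, then
\[
\phi_i(w_i)=\sum_{k=0}^m\pi(m-k,k)\Sigma_k(x),\qquad
\phi_j(w_i)=\sum_{k=0}^{m-1}\pi(m-k,k)\bigl(\Sigma_k(x_{-j})+\Sigma_{k+1}(x_{-j})-\Sigma_{k+1}(x)\bigr).
\]
All other players receive zero in $w_i$.
\end{lemma}
\begin{proof}
A semivalue is the expected marginal contribution to a coalition that contains each other player independently with probability $p$, where $p\sim\xi$. An internal edge is gained when its other end is present. Player $i$ adds $M(x_A)$ to $w_i$, where $A$ is the set of absent in-neighbors. If $i$ is present, player $j$ adds $M(x_A)-M(x_{A\cup\{j\}})$, where $A$ is the set of the other absent in-neighbors. Both events have probability $\pi(m-|A|,|A|)$.
\end{proof}

From now on $\rho$ is admissible. The letters $C$ and $\eta$ denote large and small positive constants that depend only on $\rho$ and $\phi$, and may change between occurrences.

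\section{Shapley and Banzhaf Values: Tractable Losses}\label{sec:easy}

By Lemma~\ref{lem:dec}, it suffices to compute $\Sigma_k(x)$ for $k\ge1$. Given a coloring of $[m]$ with a bounded number of colors, a \emph{class} is the family of all subsets with a prescribed number of elements of each color. Extra colors let us force boundedly many elements into the subsets, and exclude any others. All algebraic numbers below lie in a fixed number field, so they can be compared exactly in polynomial time.

\begin{theorem}[Piecewise linear losses]\label{thm:pl}
If $\rho$ is piecewise linear on $J$, then $\Sigma_k(x)$ is exactly computable in polynomial time.
\end{theorem}
\begin{proof}
If a list has range at most $d_+-d_-$, its minimizers are the $\theta$ with all $\theta-x_j\in D$. Otherwise they lie in $[\min x+d_+,\max x+d_-]$, where all $\theta-x_j\in\overline J$. Hence $M$ depends only on $D$ and on $\rho|_J$. We may therefore assume that $\rho$ is piecewise linear on $\mathbb R$: use $\dist(u,D)$ if $d_+-d_-\ge1$, and extend $\rho|_J$ linearly otherwise.

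Cut $[0,1]$ at the points $x_j$ and $x_j+c$, where $c$ is a breakpoint. On each of the $O(m)$ cells, color $j$ by the score and the sign of $\theta-x_j$. Then $H_{x_A}(\theta)$ depends only on the class of $A$. There are polynomially many classes, and their sizes are products of binomial coefficients. Now apply~\eqref{eq:int}.
\end{proof}

For analytic losses we need to add up exponentially many roots.

\begin{lemma}[Sum of roots over a class]\label{lem:roots}
Let $Q\ge2$ be an integer, let $I=[a,b]\subseteq[-Q,Q]$ have rational ends, and let $U$ be the closed complex $1/Q$-neighborhood of $I$. Let $f_1,\dots,f_m$ be holomorphic on $U$ and real on its real points. Assume that rational polynomials within $2^{-L}$ of them on $U$ can be computed in polynomial time. Suppose that for every $A$ in a class $\mathcal A$, the function $F_A=\sum_{j\in A}f_j$ satisfies
\[
|F_A|\le Q\text{ on }U,\qquad F_A'\ge1/Q\text{ on }I,\qquad F_A(a)\le-1/Q,\qquad F_A(b)\ge1/Q.
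\]
Then the sum over $A\in\mathcal A$ of the roots of $F_A$ in $I$ can be computed within $2^{-L}$ in time polynomial in $m$, $Q$, $L$ and the input size.
\end{lemma}
\begin{proof}
Replace the $f_j$ by polynomials within $2^{-L'}$. Each root moves by at most $Qm2^{-L'}$, and by Cauchy's estimates the hypotheses persist with $2Q$ in place of $Q$. So assume that the $f_j$ are rational polynomials.

Write $F=F_A$. Within distance $1/(2Q)$ of $I$ we have $|F'|\le2Q^2$ and $|F''|\le8Q^3$. Put $h=1/(8Q^4)$ and $\lambda=h/(2Q)$, and consider the rectangle $[a,b]\times[-h,h]$. Taylor's formula gives $\operatorname{Re}(\zeta F)\ge\lambda$ on its right, top, left and bottom sides, with $\zeta=1,-\mathrm i,-1,\mathrm i$ respectively. Hence $F$ winds once around $0$, and its root equals
\[
\frac1{2\pi\mathrm i}\oint z\,\frac{F'(z)}{F(z)}\,dz .
\]
On each side put $\kappa=\zeta\lambda/Q^2$. Then $|1-\kappa F|^2\le1-\lambda^2/Q^2$, so
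\[
\Bigl|\frac{F'}F-\kappa F'\sum_{r<T}(1-\kappa F)^r\Bigr|\le\frac{2Q^2}\lambda\Bigl(1-\frac{\lambda^2}{Q^2}\Bigr)^{T/2}.
\]
Some $T=\poly(m,Q,L)$ makes the error in each root less than $2^{-L-m-1}$. The truncated series is the derivative of a polynomial of degree $T$ in $F$, whose coefficients do not depend on $A$. It thus suffices to know the polynomials $\sum_{A\in\mathcal A}F_A(z)^r$ for $r\le T$. If $j$ has color $e(j)$ and the class prescribes the counts $k_e$, this sum is $r!$ times the coefficient of $t^r\prod_ey_e^{k_e}$ in
\[
\prod_{j=1}^m\bigl(1+y_{e(j)}\exp(tf_j(z))\bigr).
\]
Modulo $t^{T+1}$, the product has boundedly many variables, and its degrees and coefficient lengths are polynomial. We expand it and integrate exactly along the four sides.
\end{proof}

The lower bound on $F_A'$ can fail when all the numbers $\theta-x_j$ are close to flat points. The next proof shows that rescaling restores it when there is no resonance.

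\begin{theorem}[Analytic losses]\label{thm:an}
If $\rho$ is analytic and not affine on $J$, and $J$ contains no resonant set, then $\Sigma_k(x)$ can be computed within $2^{-L}$ in polynomial time.
\end{theorem}
\begin{proof}
\emph{Preliminaries.} Here $J=(-1,1)$, and $\psi$ is strictly increasing on $J$ with $\psi(0)=0$. Let $Z$ be the set of flat points in $J$, and let $I_\gamma=[-1+\gamma,1-\gamma]$. At each of $\pm1$, either $\psi$ is analytic or (A1) applies. Therefore:
\begin{itemize}
\item $Z$ is finite;
\item $\psi'(u)\ge1/\poly(1/\gamma,1/\delta)$ whenever $u\in I_\gamma$ and $\dist(u,Z)\ge\delta/2$;
\item $\psi$ is holomorphic and bounded by $C$ on the $\gamma/C$-neighborhood of $I_\gamma$.
\end{itemize}

A function holomorphic and bounded by $C$ in the Bernstein ellipse $E_r$ is within $4Cr^{-d}/(r-1)$ of its degree-$d$ Chebyshev interpolant on $[-1,1]$~\cite[Theorem~8.2]{Tref}. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $r^{d/2}$ on $E_{\sqrt r}$. So the interpolants converge geometrically on $E_{\sqrt r}$ too, and rounding their data to polynomially many bits is harmless. By (A2), we can thus approximate $\psi$ within $2^{-L}$ by rational polynomials on a $1/\poly(1/\gamma)$-neighborhood of $I_\gamma$, in time $\poly(L,1/\gamma)$. This supplies the approximations required by Lemma~\ref{lem:roots}.

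Take a rational $\gamma=1/(Cm)$. By Liouville's inequality, a nonzero sum of at most $m$ numbers from $\psi(Z)$ has modulus at least $\mu=1/\poly(m)$. The rational $\delta=1/\poly(m)$ is chosen last and sufficiently small. In particular, distinct points of $(Z-Z)\cup\{1\}$ are more than $2\delta$ apart.

\emph{Classes.} Group the $k$-subsets $A$ by their elements $a$ and $b$ of least and greatest weight, breaking ties by index. Give $j$ the type $e(j)\in Z-Z$ if $|x_j-x_a-e(j)|\le\delta$, and the type $*$ if there is no such number. Group further by the number of elements of each type. This gives polynomially many classes. Fix a nonempty one.

Let $F_A(\theta)=\sum_{j\in A}\psi(\theta-x_j)$ and $I_0=[x_b-1+\gamma,\,x_a+1-\gamma]$. For $\theta\in I_0$, all $\theta-x_j$ with $j\in A$ lie in $I_\gamma$. At the right end, $F_A\ge\psi(1/2)-Cm\gamma\ge\eta$. Similarly $F_A\le-\eta$ at the left end. So $M(x_A)$ is the root of $F_A$ in $I_0$.

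Call $z\in Z$ \emph{critical} if the class does not use the type $*$ and $z-e(j)\in Z$ for all $j\in A$. We claim that
\begin{equation}\label{eq:der}
F_A'(\theta)\ge1/\poly(m)\quad\text{if $\theta\in I_0$ and $|\theta-x_a-z|\ge\delta/2$ for all critical $z$.}
\end{equation}
It suffices that some $\theta-x_j$ be at distance at least $\delta/2$ from $Z$. If none is, choose $z_j\in Z$ with $|\theta-x_j-z_j|<\delta/2$ for every $j\in A$. Then $e(j)=z_a-z_j$, so $z_a$ is critical, a contradiction.

For a critical $z$, the number $s_z=\sum_{j\in A}\psi(z-e(j))$ depends only on the class, and
\[
|F_A(\theta)-s_z|\le Cm\delta\le\mu/2\qquad\text{for }|\theta-x_a-z|\le\delta .
\]

\emph{Case 1: no $s_z$ vanishes.} For each critical $z$, remove from $I_0$ an open interval with rational ends that contains the $\delta/2$-neighborhood of $x_a+z$ and lies in its $\delta$-neighborhood. The removed intervals contain no root. At the ends of the remaining intervals, $|F_A|\ge1/\poly(m)$, with signs independent of $A$. By~\eqref{eq:der}, Lemma~\ref{lem:roots} applies to the interval on which the sign changes.

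\emph{Case 2: $s_z=0$ for a critical $z$.} Put $z_j=z-e(j)$ and $t_j=x_j+z_j$. All $t_j$ are within $\delta$ of $x_a+z$, and
\[
F_A(\theta)=\sum_{j\in A}\bigl(\psi(z_j+\theta-t_j)-\psi(z_j)\bigr).
\]
The set $Y=\{z_j:j\in A\}$ has diameter at most $1+2\delta$, hence at most $1$. So it is balanced, and by hypothesis it is not resonant. Call $j$ low or high according to $z_j$, and let $\nu$ be the low order. Let $t_-$ and $t_+$ be the least and greatest $t_j$ over low $j\in A$, and put $R=t_+-t_-$.

If there are high elements, then $\diam Y=1$, and after reflection they all have $z_j=\min Y$, of order $\nu'>\nu$. For these elements,
\[
t_j\le1+\min Y=\max Y\le t_+,
\]
because an element with $z_j=\max Y$ is low and has $x_j\ge0$. Let $R'\ge0$ be the largest $t_+-t_j$ over high $j\in A$. If there is no high element, put $R'=0$ and $\nu'=\nu+2$. Refine the class by the elements attaining these extremes, so that $t_+$, $R$ and $R'$ are fixed.

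If $R=R'=0$, every root is $t_+$. Otherwise let $S_0$ be a rational within a factor $2$ of $(R')^{\nu'/\nu}/(C_1m)$, where $C_1$ is a large constant, and put $S=\max(R,S_0)$. Then $S\le2\delta$, and $\log(1/S)$ is polynomial in the input size. Define
\[
f_j(u)=S^{-\nu}\bigl(\psi(z_j+t_+-t_j+Su)-\psi(z_j)\bigr),\qquad F=\sum_{j\in A}f_j .
\]
Let $K=\poly(m)$, and take $\delta$ so small that $K\delta\le\eta$. Since $R\le S$ and $(R')^{\nu'}\le(2C_1mS)^\nu$, the expansions at the flat points give $|F|\le\poly(m)$ for complex $|u|\le K+1$. At $u=-K$, each low term is at most $-\eta(K-1)^\nu$, and each high term is at most $C(2C_1m)^\nu$. So $F(-K)\le-1$ for a suitable $K$, chosen independently of $\delta$.

If $S=R$, use the interval $[-K,1]$. We have $F(1)\ge\eta$. The low elements attaining $t_+$ and $t_-$ give $F'(u)\ge(u^{\nu-1}+(u+1)^{\nu-1})/C\ge\eta$.

If $S>R$, use the interval $[-K,-2]$. Any low element gives $F'\ge\eta$ there. At $u=-2$ every term is at least $-C$. Since $R'-2S\ge R'/2$, the high element attaining $R'$ contributes at least $\eta(C_1m/2)^\nu$. Thus $F(-2)\ge1$ when $C_1$ is large.

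In both situations Lemma~\ref{lem:roots} gives the sum of the roots $u_A$, and $M(x_A)=t_++Su_A$. Adding over all classes gives $\Sigma_k(x)$.
\end{proof}

\section{Shapley and Banzhaf Values: Hard Losses}\label{sec:hard}

We reduce from counting perfect matchings in bipartite graphs, which is $\sP$-hard~\cite{Val}. Take a graph with $n-1$ edges and vertices $1,\dots,2k-2$. We may assume that it has a perfect matching and that $k$ exceeds any given constant. If edge $j$ joins $r$ and $r'$, put $\omega_j=n^r+n^{r'}$. Put $\omega_n=-\sum_{r=1}^{2k-2}n^r$, and write $\omega(A)=\sum_{j\in A}\omega_j$ and $W=\sum_j|\omega_j|$.

A \emph{solution} is a nonempty $A\subseteq[n]$ with $\omega(A)=0$. By uniqueness of base-$n$ digits, the solutions are the perfect matchings with the index $n$ added. Each has $k$ elements. Let $X$ be their number.

We query only the center of a star whose edges all enter the center. By Lemma~\ref{lem:dec}, a query with leaf weights $x\in[0,1]^m$ reveals
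\[
V(x)=\sum_{A\subseteq[m]}\pi(m-|A|,|A|)\,M(x_A)
\]
to any polynomial number of bits. Since $V$ is $1$-Lipschitz, we may use real weights that are computable to $L$ bits in polynomial time.

We fix a reference point $\theta_0$ and write $\theta=\theta_0+\tau$. A leaf of weight $x_j$ has \emph{offset} $\theta_0-x_j$, and its score is the value of $\psi$ at that offset. Any offsets of diameter at most $1$ are realized by weights in $[0,1]$. Near a given point of a curved piece, a leaf may be specified by its score. The offset is then found by bisection, since $\psi$ has a H\"older continuous local inverse.

The star has $n$ \emph{items}, indexed by $[n]$, and a \emph{frame} of $m-n=O(n)$ further leaves of boundedly many kinds. Each kind carries a finite difference operator of bounded positive order, acting on the weight of a leaf. Let $\Delta(A)$ be the result of applying the operators of all frame leaves to $M(x_A,\text{frame})$.

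\begin{lemma}[Detecting solutions]\label{lem:det}
Let $\varepsilon=2^{-C_0m}$ for a sufficiently large constant $C_0$. Suppose that items and a frame can be computed in polynomial time such that, for some $\Gamma$ with $|\Gamma|\ge2^{-\poly(n)}$,
\[
\bigl|\Delta(A)-\Gamma\cdot\mathbf 1[A\text{ is a solution}]\bigr|\le\varepsilon|\Gamma|\qquad\text{for all nonempty }A\subseteq[n].
\]
Then the problem of Theorem~\ref{thm:main} is $\sP$-hard.
\end{lemma}
\begin{proof}
Take the star formed by the frame and a set $A'$ of items, and apply the operators to $V$. Every term that omits a frame leaf vanishes, leaving
\[
\sum_{A\subseteq A'}\pi(|A'|-|A|,\,m-n+|A|)\,\Delta(A).
\]
Leaves of one kind are interchangeable, so this takes polynomially many queries, with integer coefficients of size $2^{O(m)}$. The choice $A'=\emptyset$ gives $\Delta(\emptyset)$, so we can subtract that term. All solutions have the same known coefficient, which is at least $2^{-O(m)}$. Hence $A'=[n]$ yields $\Gamma(X+\vartheta)$. Taking for $A'$ one solution, found by a matching algorithm, yields $\Gamma(1+\vartheta')$. For large $C_0$ we have $|\vartheta|,|\vartheta'|\le2^{-n-4}$, and rounding the quotient gives $X$.
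\end{proof}

In the next two proofs the frame consists of \emph{anchors} and \emph{probes}. An anchor carries a first difference between an original and a \emph{shifted} position. A probe carries a difference of step $h$, and $h=2^{-\poly(n)}$ is chosen after all other parameters. We write $O^*(y)$ for a quantity bounded by $2^{\poly(n)}y$, where the polynomial is independent of $h$. We use the following consequence of implicit differentiation.
\begin{itemize}
\item[(S)] Let $F(\tau(s),s)=0$ for all $s$ in the convex hull of the probe positions. Suppose that, along this solution, $1/F_\tau$ and the partial derivatives of $F$ up to order $q$ are $O^*(1)$. Then the derivatives of $\tau$ up to order $q$ are $O^*(1)$, so its differences of order $q$ and step $h$ are $O^*(h^q)$.
\end{itemize}

\begin{theorem}[Resonance]\label{thm:res}
If there is a resonant set $Y$, the problem is $\sP$-hard.
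\end{theorem}
\begin{proof}
Let $\nu$ be the low order. Choose high points $z_+$ and $z_-$, possibly equal, of orders $\nu_+$ and $\nu_-$. If $\diam Y=1$, require $z_+\ne\max Y$ and $z_-\ne\min Y$. The definition of resonance permits this. Put $q=\nu_+$ and $\beta=q/\nu$, so that $1<\beta<q$. With real odd roots, define
\[
E(y)=\sum_{r=0}^q(-1)^{q-r}\binom qr\,(y+a_{z_+}r^q)^{1/\nu}.
\]
This function is continuous and not differentiable at $0$, so $E(y_0)\ne0$ for some rational $y_0$. Also $E(y)=O(|y|^{-2/3})$ as $|y|\to\infty$. Let $R=Cn$ be an integer. Choose an integer $B=2^{O(m)}$, with $B>|y_0|$, such that $|E(y)|\le\varepsilon|E(y_0)|/2$ whenever $|y|\ge B-|y_0|$. The leaves are as follows.
\begin{itemize}
\item Item $j<n$ lies near $z_+$ and has score $\psi(z_+)+h^qB\omega_j$. Item $n$ lies near $z_-$ and has score $\psi(z_-)+h^q(B\omega_n+y_0)$.
\item One probe has offset $z_++s$. It carries the $q$th difference on $s=0,h,\dots,qh$.
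\item Anchors lie at each $z\in Y$, so many that the anchors, the probe and a solution together have $Rk_z$ leaves at or near $z$. A shift raises the score by $\kappa=\eta/m$, except at $\max Y$, where it lowers the score by $\kappa/(2m)$.
\end{itemize}
If $\diam Y=1$, all displacements at the two ends of $Y$ point inward. So the offsets are realizable.

Fix a nonempty $A$ and a set of shifted anchors, and let $F(\tau,s)$ be the total score at $\theta_0+\tau$. Then $F(0,s)=g_0+g_1+O^*(h^q)$, where $g_1$ is the sum of the shifts and
\[
g_0=(|A\setminus\{n\}|-k+1)\,\psi(z_+)-\mathbf 1[n\notin A]\,\psi(z_-).
\]
The possible values of $g_0$ lie in a fixed discrete set. If some anchor is shifted, then $\kappa/(2m)\le|g_1|\le m\kappa$. Since $|F(0,s)|=O(n)$ and $R$ is large, the root $\tau$ lies in a small fixed neighborhood of $0$.

Suppose that $g_0\ne0$ or some anchor is shifted. Then $|F(0,s)|\ge\kappa/(4m)$, so the root satisfies $|\tau|\ge1/\poly(m)$. At the root, the argument of the probe is therefore at distance at least $1/\poly(m)$ from $z_+$, which gives $F_\tau\ge1/\poly(m)$. By (S), the probe difference is $O^*(h^q)$.

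Suppose now that $g_0=0$ and no anchor is shifted. Put $\tau=h^\beta T$ with $T=O^*(1)$. An item near $z_\pm$ is displaced from that point by $O^*(h^{q/\nu_\pm})$. Moving by $\tau$ changes its score by $O^*(h^{q+\beta-q/\nu_\pm})$, and $\beta>q/\nu_\pm$. Expanding the anchors and the probe as well, we obtain
\[
h^{-q}F=aT^\nu+y+a_{z_+}(s/h)^q+O^*(h^\eta),
\]
where $a=R\sum_{z\text{ low}}k_za_z$ and $y=B\omega(A)+y_0\mathbf 1[n\in A]$. As $F$ is monotone and the $\nu$th root is H\"older continuous, the root is
\[
T=-a^{-1/\nu}\bigl(y+a_{z_+}(s/h)^q\bigr)^{1/\nu}+O^*(h^\eta).
\]
Its probe difference contributes $-a^{-1/\nu}h^\beta E(y)+O^*(h^{\beta+\eta})$.

A solution has $g_0=0$ and $y=y_0$. Every other nonempty $A$ has $|y|\ge B-|y_0|$. Sum with signs over the at most $2^m$ sets of shifted anchors, and take $h$ small. Lemma~\ref{lem:det} then applies with $\Gamma=\pm a^{-1/\nu}h^\beta E(y_0)$.
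\end{proof}

It remains to treat breakpoints. When $D\subset J$, the \emph{inner pieces} are the pieces immediately to the left of $d_-$ and to the right of $d_+$. They may coincide.

\begin{theorem}[Two curved inner pieces]\label{thm:curved}
If $D\subset J$, both inner pieces are curved, and $J$ contains a breakpoint $c$, then the problem is $\sP$-hard.
\end{theorem}
\begin{proof}
By (A1), $\psi$ has a convergent expansion in powers of $|t|$ on each side of $c$. The two expansions do not form one power series in $t$. Hence, for some $\alpha\ge0$ and all small $t\ne0$,
\[
\psi(c+t)=P(t)+\sigma(t)+O(|t|^{\alpha+\eta}).
\]
Here $P$ is a polynomial of degree less than $\alpha$, and $\sigma(t)=b_\pm|t|^\alpha$ for $\pm t>0$ is not a polynomial. Moreover, $\psi$ is H\"older continuous on each side of $c$, and $\psi^{(r)}(c+t)=O(|t|^{-r})$. Let $\iota=\psi(c+)-\psi(c-)$.

\emph{Construction.} Since $\diam(D\cup\{c\})<1$, we can choose $u_-<d_-$ and $u_+>d_+$ in the inner pieces with $\diam\{u_-,u_+,c\}<1$, with $\psi'(u_\pm)>0$, and with $\psi(u_\pm)$ rational. We also require that $\iota$ is not a positive integer multiple of $\psi(u_+)$. Take positive integers $p_\pm$ with $p_+\psi(u_+)+p_-\psi(u_-)=0$. Let $R=Cn$ be an integer, and let $\lambda=2^{-\poly(n)}$ be small.
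\begin{itemize}
\item Item $j$ lies near $u_+$ and has score $\psi(u_+)+\lambda\omega_j$.
\item There are $Rp_+-k$ anchors at $u_+$, and $Rp_-$ anchors near $u_-$ with score $\psi(u_-)-f/(Rp_-)$. A shift raises a score by $(W+1)\lambda$.
\item If $0<\alpha<1$, we may assume $b_+>0$ by reflection. Then $f=\psi(c+h)+\psi(c+2h)$, and there are two probes at offsets $c+s_1$ and $c+s_2$. Each carries the first difference on $\{0,h\}$. Put $q=2$.
\item Otherwise $f=\psi(c+)$, and there is one probe at offset $c+s$. It carries a difference of order $q\ge2$ on nodes of size $O(h)$, specified below.
\end{itemize}
Fix a nonempty $A$ and a set of $l$ shifted anchors. Let $G(\tau)$ be the total score of $A$ and the anchors at $\theta_0+\tau$. On a fixed neighborhood of $0$, this function is analytic, $G'\ge\eta R\ge2$, and its derivatives of bounded order are $O(R)$. Also $G(0)=g-f$, where
\[
g=(|A|-k)\psi(u_+)+l(W+1)\lambda+\lambda\omega(A)=O(n).
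\]
For large $R$, the minimizer is therefore unique and lies in this neighborhood. If $A$ is a solution and $l=0$, then $g=0$. In all other cases $|g|\ge\lambda$ and $|g-\iota|\ge\lambda$.

\emph{The case $g\ne0$.} If $0<g<\iota$, the minimizer is $\tau=-s$ for every $s=O(h)$, so the probe difference is zero. Otherwise, with the probes at offset $c$, the two one-sided limits of the total score at $\tau=0$ have the same sign and modulus at least $\lambda/2$. H\"older continuity gives $|\tau|\ge2^{-\poly(n)}$ at the minimizer, with a polynomial independent of $h$. By the Lipschitz property of $M$, the arguments of the probes stay at least half this far from $c$ for all displacements $O(h)$. By (S), the probe difference is $O^*(h^q)$.

\emph{The case $g=0$.} Now $G(\tau)=-f+\Lambda\tau+O(R\tau^2)$, where $\Lambda=G'(0)$ is of order $R$. We show that the probe difference equals
\begin{equation}\label{eq:sig}
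\gamma(\Lambda)h^\beta+O^*(h^{\beta+\eta})
\end{equation}
for an exponent $\beta<q$ and an explicit nonvanishing function $\gamma$. With one probe we have $|\tau|\le|s|$. We then work with $t=\tau+s$, which has the same differences of order $q\ge2$ as $\tau$.

\smallskip
(i) \emph{$0<\alpha<1$.} With $\tau=hT$ and $T>0$ bounded, the equation for the minimizer becomes
\[
(T+s_1/h)^\alpha+(T+s_2/h)^\alpha=1+2^\alpha+O^*(h^\eta).
\]
Let $T_0=((1+2^\alpha)/2)^{1/\alpha}$, which lies in $(1,3/2)$ by strict concavity. When zero, one or two of the $s_i$ equal $h$, the root is $T_0$, $1$ or $T_0-1$ respectively, up to $O^*(h^\eta)$. So~\eqref{eq:sig} holds with $\beta=1$ and $\gamma=2T_0-3$.

\smallskip
(ii) \emph{$\alpha=1$.} The one-sided derivatives $a_\pm\ge0$ of $\psi$ at $c$ differ, and $t=s\Lambda/(\Lambda+a_\pm)+O^*(h^{1+\eta})$ for $\pm s>0$. The second difference on $-h,0,h$ gives $\beta=1$ and
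\[
\gamma=\frac{\Lambda(a_--a_+)}{(\Lambda+a_+)(\Lambda+a_-)}.
\]

(iii) \emph{$\alpha>1$.} Let $a=P'(0)\ge0$, and let $t_0(s)$ solve $P(t)+G(t-s)=0$ near $0$. Then $t_0=s\Lambda/(\Lambda+a)+O^*(h^2)$. Subtracting this equation from the true one gives
\[
(\Lambda+a+O^*(h))(t-t_0)=-\sigma(t)+O(h^{\alpha+\eta}).
\]
Thus $t-t_0=O^*(h^\alpha)$, and substituting back yields
\[
t=t_0-\frac{\Lambda^\alpha}{(\Lambda+a)^{\alpha+1}}\,\sigma(s)+O^*(h^{\alpha+\eta}).
\]
Fix an integer $q>\alpha$. The unit-step $q$th forward difference of $\sigma$ is continuous and is not infinitely differentiable at $0$. So it has a nonzero value $b$ at some rational $s_0$. Use the nodes $(s_0+r)h$, $0\le r\le q$. By (S), $t_0$ contributes $O^*(h^q)$. Hence $\beta=\alpha$ and $\gamma=-b\Lambda^\alpha/(\Lambda+a)^{\alpha+1}$.

\smallskip
(iv) \emph{$\alpha=0$.} Here $\iota>0$, and $t=0$ for all $s\le0$ of size $O(h)$. For $s=h$ we have $0<t\le h$ and
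\[
\psi(c+t)-\psi(c+)=\Lambda(h-t)+O^*(h^2).
\]
The left side is $at^{\alpha'}+O(t^{\alpha'+\eta})$, where either $\alpha'=1$ and $a\ge0$, or $0<\alpha'<1$ and $a>0$. So $t$ has the form~\eqref{eq:sig} with $\beta=1/\alpha'$, and with $\gamma=\Lambda/(\Lambda+a)$ or $\gamma=(\Lambda/a)^\beta$ respectively. Take $q>\beta$ and the nodes $h,0,-h,\dots,-(q-1)h$. The difference is then this value of $t$.

\smallskip
In each case $|\gamma(\Lambda)|\ge R^{-C}$, and $\gamma'/\gamma$ is bounded for $\Lambda\ge1$. The values of $\Lambda$ for two solutions differ by $O(\lambda W)$. Choose $\lambda$ so that the corresponding values of $\gamma$ agree within relative error $\varepsilon/2$. Then choose $h$ so that all remaining errors, summed over the sets of shifted anchors, are at most $\varepsilon|\Gamma|/2$. Here $\Gamma=\pm\gamma(\Lambda)h^\beta$ is taken from any one solution. Lemma~\ref{lem:det} applies.
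\end{proof}

Shifting an anchor within an affine piece does not change its score, so the last case needs another construction.

\begin{theorem}[An affine inner piece]\label{thm:affine}
If $D\subset J$, some inner piece is affine, and some curved piece meets $J$, then the problem is $\sP$-hard.
\end{theorem}
\begin{proof}
Take a curved piece nearest to $D$. After reflection it begins at a point $c\ge d_+$ with $c-d_-<1$. The left inner piece is affine, since otherwise both inner pieces would be curved. Scale $\rho$ so that $\psi=-1$ on it. Fix $\eta$ so that breakpoints are more than $4\eta$ apart and $c+2\eta-d_-<1$. Then $\psi$ is piecewise constant on $(d_--4\eta,c)$.

Choose a compact interval $U\subset(c,c+\eta)$ on which $\psi'>0$. Choose interior points $u_1<u_2$ of $U$ with rational scores whose sum $f$ is not an integer. For large $k$, there is a positive integer $R=O(k)$ such that $g=(R-f)/k$ lies in the middle third of $\psi(U)$. Let $\lambda$ be small compared with $1/(kW)$, and let $h$ be small compared with $\lambda/n$. For $e\in\{0,1\}^3$, form a star with the following leaves:
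\begin{itemize}
\item item $j$, with offset in $U$ and score $g+2\lambda\omega_j$;
\item two markers near $u_1$ and $u_2$, with scores $\psi(u_1)+(e_1-\frac12)\lambda$ and $\psi(u_2)+e_2\lambda$;
\item a block of $R$ leaves, all with offset $d_--e_3h$.
\end{itemize}
Take the mixed difference of $V$ in $e_1,e_2,e_3$. A term can survive only if it contains both markers, some $l\ge1$ block leaves, and a set $A$ of items. Such a list has range greater than $d_+-d_-$, so the integrand in~\eqref{eq:int} is $H(F)$. The mixed difference of the integrand at $\theta_0+\tau$ vanishes in each of the following ranges.
\begin{itemize}
\item For $\tau>h$, we have $F>0$ for all $e$.
\item For $-2\eta\le\tau<0$, the block leaves have score $-1$ for both values of $e_3$.
\item For $d_+-c-\eta\le\tau<-2\eta$, both markers have arguments where $\psi$ is piecewise constant. As $e_1$ and $e_2$ vary, these arguments trace disjoint intervals within distance $\eta$ of each other. At most one contains a breakpoint, so the score of the other marker is constant.
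\item For $\tau<d_+-c-\eta$, we have $F<0$ for all $e$.
\end{itemize}
There remains $0<\tau<h$. If $e_3=0$, then $F>0$. If $e_3=1$, then
\[
F=(|A|g+f-l)+\lambda\bigl(2\omega(A)+e_1+e_2-\tfrac12\bigr)+O(nh).
\]
The first bracket is a rational with denominator $O(k)$. If it is nonzero, it determines the sign of $F$, and the difference vanishes. If it is zero, the difference is
\[
H\bigl(2\omega(A)-\tfrac12\bigr)-2H\bigl(2\omega(A)+\tfrac12\bigr)+H\bigl(2\omega(A)+\tfrac32\bigr)=\mathbf 1[\omega(A)=0].
\]
Since $f\notin\mathbb Z$, the two conditions hold together exactly when $A$ is a solution and $l=R$. The eight queries therefore yield $h\,\pi(n-k,k+R+2)\,X$, and hence $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 1 and 2 follow from Lemma~\ref{lem:dec} and Theorems~\ref{thm:pl} and~\ref{thm:an}. In part 3, $\rho$ is not piecewise linear on $J$, so $D\subset J$ and a curved piece meets $J$. If $\rho$ is analytic on $J$, there is a resonant set, and Theorem~\ref{thm:res} applies. Otherwise $J$ contains a breakpoint, and Theorem~\ref{thm:curved} or Theorem~\ref{thm:affine} applies.
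\end{proof}

\section{Core of the Trust Game}\label{sec:core}

Unlike tractability, stability does not depend on the loss. The argument is that of~\cite{RK}, with one inequality replacing the properties of the minimum.

\begin{theorem}[Core and total balancedness]
For every loss, admissible or not, the trust game is totally balanced. Its core consists of the single allocation that pays each player the sum of its incoming weights.
\end{theorem}
\begin{proof}
Let $x$ and $x'$ be nonempty lists in $[0,1]$. For $\theta>\max x'$, appending $x'$ cannot increase $H_x(\theta)$. By~\eqref{eq:int},
\[
M(x,x')\le M(x)+\sum_jx'_j ,
\]
and this also holds if either list is empty. For $i\in S$, put $y_i^S=w_i(S)+\sum_{j\in S,\,(j,i)\in E}a_{ji}$. Then $v(S)=\sum_{i\in S}y_i^S$, and the inequality gives $y_i^T\le y_i^S$ for $i\in T\subseteq S$. Hence $y^S$ lies in the core of the subgame on $S$.

The operator returns the entry of a one-element list, so $v(N)-v(N\setminus\{i\})=y_i^N$. A core allocation thus pays each $i$ at most $y_i^N$, and efficiency forces equality.
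\end{proof}

\section{Conclusion and future directions}\label{sec:end}

Among operators given by admissible losses, the tractability of the minimum extends to the losses that are piecewise linear on $J$, and to those that are analytic and nonresonant on $J$. It extends no further unless $\mathrm{FP}=\sP$. The boundary is the same for all regular semivalues, while the core is the same for all convex losses.

\paragraph{Future Research Directions}
Our reductions need weights and answers with polynomially many bits. They do not obstruct sampling to inverse polynomial accuracy, and they leave open the case of weights with few bits. We have also not optimized the exponents in our algorithms. Finally, nonconvex losses and losses that are not functions of $\theta-x_j$ alone remain to be classified.

\end{document}
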